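# Locally Minimax Regret in Restless Rising Concave Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *restless rising concave* Multi-Armed Bandits (MABs), every expected reward is an unknown non-decreasing concave function of time. Migali et al. (2025) proved a regret upper bound of $\widetilde{\mathcal O}(T^{7/11})$ and a worst-case lower bound of $\Omega(T^{3/5})$. We replace their upper bound with one that adapts to the instance, and we prove matching lower bounds. First, we define an explicit complexity based on how long the two best arms stay close and how fast the rewards still grow. For a fixed number of arms, it determines the *local minimax regret around every instance*, up to logarithmic factors. Second, we determine the minimax regret under a general *margin condition*, up to logarithmic factors, jointly in the horizon, the number of arms, and the noise level. With margin exponent $a\in[0,1]$, the rate is $\widetilde\Theta(T^{(3-a)/(5+a)})$. One anytime algorithm, `Rising Concave Secant UCB` (`RC-SUCB`), attains all these rates knowing only the noise level. Its regret is $\widetilde{\mathcal O}(T^{1/3})$ when the reward curves cross transversally, and it never exceeds $\widetilde{\mathcal O}(T^{3/5})$.

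## 1 Introduction

In a MAB (Lattimore and Szepesvári, 2020), a learner repeatedly pulls one of $K$ arms and sees a noisy reward for that arm alone. The problem is *restless* when the expected rewards move with time regardless of the learner's actions. If only their total variation is bounded, the minimax regret over $T$ rounds has order $T^{2/3}$ (Besbes et al., 2014). *Rising concave* bandits (Heidari et al., 2016; Metelli et al., 2022) describe options that improve with diminishing returns. Migali et al. (2025, Thms. 3.3 and 4.4) showed that this structure helps: their algorithm `RC-BE` has regret $\widetilde{\mathcal O}(T^{7/11})$, while every algorithm suffers $\Omega(T^{3/5})$ on some instance.

| Instances | Previous upper bound | Upper bound (Thm. 4.3) | Lower bound |
|---|---|---|---|
| A given instance $\boldsymbol\nu$ | $T^{7/11}$ | $\mathfrak C_{\boldsymbol\nu}(T)$ | $\mathfrak C_{\boldsymbol\nu}(T)$, locally (Thm. 3.2) |
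| Margin exponent $a$ | $T^{7/11}$ | $T^{(3-a)/(5+a)}$ | $T^{(3-a)/(5+a)}$ (Thm. 3.3) |
| All | $T^{7/11}$ | $T^{3/5}$ | $T^{3/5}$ (Migali et al., 2025) |

Table 1: Regret in restless rising concave bandits, omitting logarithms and the dependence on $K$. The complexity $\mathfrak C_{\boldsymbol\nu}$ is defined in Equation (2).

**Motivation.** The instances behind the $T^{3/5}$ bound keep all arms nearly tied for the entire horizon. Reward curves of practical interest often meet a few times and are well separated otherwise, and even an exact worst-case rate says little about them. `RC-BE` does not profit from separation, because it explores afresh in every window. When tuned for unit noise, it pays $\Omega(T^{7/11})$ even on two arms with constant rewards $0$ and $1$. Two questions arise.

> **Question 1**: Which **lower bounds** hold around a given instance, and over instances in which near-ties are rare?

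> **Question 2**: Can a single algorithm achieve matching **upper bounds** without being told anything about the curves?

**Original Contribution.** We answer both questions.

- In Section 3, we prove a lower bound around an arbitrary instance, with no regularity beyond monotonicity and concavity (Theorem 3.2). We then prove a lower bound for every margin profile (Theorem 3.3). The second construction uses some arms to hide the others, which yields an unusual dependence on $K$.
- In Section 4, we present `RC-SUCB` and show that it matches both bounds (Theorem 4.3). The first is matched up to logarithms and a power of $K$, and the second up to logarithms alone. The main tool bounds the number of nearly affine pieces that can meet the near-ties (Lemma 4.2).

Appendix A discusses related works and the ideas we borrow. Appendices B to D contain all proofs.

## 2 Setting

There are $K\ge2$ arms and a horizon $T\ge16$. At round $t$, the learner pulls $I_t\in[\![K]\!]$ and observes $X_{I_t,t}$. The rewards $X_{i,t}$ are independent and $\sigma$-subgaussian, with known $\sigma>0$ and means $\mu_i(t)\in[0,1]$. We write $[\![s,e]\!]=\{s,\dots,e\}$, $[\![e]\!]=[\![1,e]\!]$, and $L=\ln(KT)$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

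**Rising Concave Bandits.** All instances satisfy the following condition.

**Assumption 2.1** (Rising concave expected rewards). *For each arm $i$, the increments $\gamma_i(t):=\mu_i(t+1)-\mu_i(t)$ are non-negative and non-increasing in $t\ge1$.*

Let $\Gamma(t):=\max_i\gamma_i(t)$, which is non-increasing, and let $\Upsilon(s,t):=\sum_{l=s}^{t-1}\Gamma(l)$.

**Learning Problem.** Let $\mu^*(t):=\max_i\mu_i(t)$, and call $\Delta_i(t):=\mu^*(t)-\mu_i(t)$ the *gap* of arm $i$. The *regret* and the *$\varepsilon$-lenient regret* (cf. Merlis and Mannor, 2021) of a possibly randomized policy $\pi$ on an instance $\boldsymbol\nu$ are
$$R_{\boldsymbol\nu}(\pi,T):=\mathbb E\sum_{t=1}^T\Delta_{I_t}(t),\qquad R^\varepsilon_{\boldsymbol\nu}(\pi,T):=\mathbb E\sum_{t=1}^T\Delta_{I_t}(t)\,\mathbf 1[\Delta_{I_t}(t)\ge\varepsilon].$$

**Instances Characterization.** The *lead* $g(t)$ is the difference between the two largest means at round $t$, or equivalently the second smallest gap. For $s\le t$,
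$$t\,\Gamma(t)\le\max_i\big(\mu_i(t+1)-\mu_i(1)\big),\qquad |\Delta_i(t)-\Delta_i(s)|\le\Upsilon(s,t),\qquad |g(t)-g(s)|\le\Upsilon(s,t).\tag{1}$$
The first inequality follows from concavity. The others hold because each order statistic of the means has increments in $[0,\Gamma(\cdot)]$.

A round is *$\varepsilon$-contested* if $g(t)\le\varepsilon$. Let $m(\varepsilon,\tau)$ be the number of such rounds in $[\![\tau]\!]$, and let $n_\varepsilon:=\max\{1,\sigma^2/\varepsilon^2\}$. The *complexity* $\mathfrak C_{\boldsymbol\nu}$ is defined by
$$H_{\boldsymbol\nu}(\varepsilon):=\max_{\tau\in[\![T]\!]}\min\left\{m(\varepsilon,\tau),\ n_\varepsilon\left(1+\sqrt{\frac{\Gamma(\tau)\,m(\varepsilon,\tau)}{\varepsilon}}\right)\right\},\qquad \mathfrak C_{\boldsymbol\nu}(T):=\sup_{1/T\le\varepsilon\le1}\varepsilon H_{\boldsymbol\nu}(\varepsilon).\tag{2}$$
Here $n_\varepsilon$ is the number of pulls needed to compare two arms at accuracy $\varepsilon$. The factor multiplying it counts how often the comparison must be repeated.

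**Local Minimax Regret.** The *neighborhood* $\mathcal N_\varepsilon(\boldsymbol\nu)$ consists of the instances $\boldsymbol\nu'$ whose gaps and increments satisfy
$$|\Delta_i'(t)-\Delta_i(t)|\le4\varepsilon\quad\text{and}\quad\Gamma'(t)\le7\,\Gamma(t)\qquad\text{for all }i,t.$$
We define
$$\mathfrak L_{\boldsymbol\nu}(T):=\sup_{1/T\le\varepsilon\le1}\ \inf_\pi\ \sup_{\boldsymbol\nu'\in\mathcal N_\varepsilon(\boldsymbol\nu)}R^\varepsilon_{\boldsymbol\nu'}(\pi,T).$$
The policy in this benchmark is told $T$, $\varepsilon$, and every gap at every round up to $4\varepsilon$. It is also forgiven all losses below $\varepsilon$.

**Margin Classes.** A *margin profile* is a non-decreasing function $p:(0,\infty)\to(0,1]$ such that $p(1)=1$ and $p(x)/x$ is non-increasing. Thus $p(yx)\le y\,p(x)$ for $y\ge1$. For $B\ge1$, the class $\mathcal E^\sigma_{\mathrm c}(T,p,B)$ contains the instances with
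$$\Gamma(1)\le B/T\qquad\text{and}\qquad m(x,T)\le B\,T\,p(x)\quad\text{for all }x\ge1/T.$$
The profile $p(x)=\min\{1,x^a\}$, with $a\in[0,1]$, is said to have *margin exponent* $a$. The minimax rate of the class will be
$$\Psi_p(T):=\sup_{1/T\le\varepsilon\le1}\varepsilon\min\{Tp(\varepsilon),\ Kn_\varepsilon N_p(\varepsilon)\},$$
where
$$N_p(\varepsilon):=\max\big\{N\in\mathbb N_{\ge1}:\ N^2\varepsilon\le p(\min\{K,N\}\,\varepsilon)\big\}.$$
The last set contains $1$ because $p(\varepsilon)\ge\varepsilon$, and it is finite because $p\le1$.

## 3 Lower Bounds

We first state a general recipe (Section 3.1). We then apply it to neighborhoods (Section 3.2) and to margin classes (Section 3.3).

### 3.1 General Recipe for the Lower Bound

Fix $\varepsilon,\ell>0$, base means $\overline\mu_i$, and a non-empty set $Q\subseteq[\![K]\!]$ of *challengers*. Take disjoint intervals $J_1<\dots<J_N$ in $[\![T]\!]$, called *windows*. Each window has a *core* $S_w\subseteq J_w$ with $|S_w|\ge\ell$ and a *bump* $\psi_w:\mathbb N_{\ge1}\to[0,6\varepsilon]$. The bump vanishes before $J_w$ and, if $w<N$, also after $J_w$.

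For $\boldsymbol o\in(\{0\}\cup Q)^N$, let $\boldsymbol\nu_{\boldsymbol o}$ have Gaussian rewards with variance $\sigma^2$ and means $\overline\mu_i+\sum_w\mathbf 1[o_w=i]\,\psi_w$.

**Lemma 3.1** (General Lower Bound). *Suppose that, for all $i\in Q$ and $w\in[\![N]\!]$,*
$$\overline\mu_i\le\max_j\overline\mu_j-\varepsilon\ \text{ on }J_w,\qquad \overline\mu_i+\psi_w\ge\max_j\overline\mu_j+\varepsilon\ \text{ on }S_w.$$
*Then every policy satisfies*
$$\max_{\boldsymbol o}R^\varepsilon_{\boldsymbol\nu_{\boldsymbol o}}(\pi,T)\ge\frac{N\varepsilon}{288}\min\{\ell,\ |Q|\,n_\varepsilon\}.$$

This is a variant of Lemma 3.1 of Migali et al. (2025). Our challengers are strictly suboptimal in the base instance. Exploring them is therefore costly, and the bound remains useful for arbitrarily long windows.

### 3.2 Specializing the Lower Bound to a Given Instance

An arbitrary instance poses two obstacles. An arm may have no curvature, so that adding a bump breaks concavity. It may also be the clear leader while the bump grows, so that the learner sees the bump for free.

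We overcome the first obstacle by adding one concave trend to all arms, which leaves the gaps unchanged. For the second, we show that most contested rounds lie in long intervals on which the same two arms stay near the top.

**Theorem 3.2** (Lower Bound Around Every Instance). *Let $\boldsymbol\nu$ be any instance with means in $[0,1/16]$. For every $\varepsilon\in[1/T,1/16]$ and every policy $\pi$,*
$$\sup_{\boldsymbol\nu'\in\mathcal N_\varepsilon(\boldsymbol\nu)}R^\varepsilon_{\boldsymbol\nu'}(\pi,T)\ge\frac{c\,\varepsilon H_{\boldsymbol\nu}(\varepsilon)}{K\ln T}.$$
*Consequently, $\mathfrak L_{\boldsymbol\nu}(T)\ge c\,\mathfrak C_{\boldsymbol\nu}(T)/(K\ln T)$.*

The bound $1/16$ only leaves room for the perturbations inside $[0,1]$. Any instance satisfies it after the rewards and $\sigma$ are divided by $16$, and this change of units does not affect the actions of our algorithm.

### 3.3 Specializing the Lower Bound to Margin Classes

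A margin condition limits the number of contested rounds, while concavity forces each bump to grow slowly. To reconcile the two, we turn up to half of the arms into *masks*. These are staggered polygons that take turns as the clear leader. The bumps grow underneath them, so the time spent growing is not contested at the scale of the bumps.

**Theorem 3.3** (Lower Bound for Margin Classes). *For every margin profile $p$, every $B\ge10^4$, and every policy $\pi$,*
$$\sup_{\boldsymbol\nu\in\mathcal E^\sigma_{\mathrm c}(T,p,B)}R_{\boldsymbol\nu}(\pi,T)\ge c\,\Psi_p(T).$$

## 4 Upper Bound for the Rising Concave Setting

**Algorithm.** A *block* of arm $i$ is the set of rounds of some consecutive pulls of $i$. For a block $\mathcal A$, let $\overline t_{\mathcal A}$ be its average round and $\overline X_{\mathcal A}$ its average reward.

At round $t$, a pair of blocks $(\mathcal A,\mathcal B)$ is *admissible* if, for some $h\ge1$, $\mathcal B$ consists of the latest $h$ pulls and $\mathcal A$ is a block of size $h$ lying entirely before $\mathcal B$. With $\beta_t:=\sigma\sqrt{2\ln(Kt^4)}$, we extrapolate the secant through the two block averages:
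$$U_{\mathcal A,\mathcal B}(t):=(1+r)\overline X_{\mathcal B}-r\overline X_{\mathcal A}+(1+2r)\frac{\beta_t}{\sqrt h},\qquad r:=\frac{t-\overline t_{\mathcal B}}{\overline t_{\mathcal B}-\overline t_{\mathcal A}}.$$

**Algorithm 1** `RC-SUCB`.

> **Input**: $K$, $\sigma$. For $t=1,2,\dots$:
> 1. For each arm $i$, let $U_i(t)$ be the minimum of $U_{\mathcal A,\mathcal B}(t)$ over its admissible pairs, or $+\infty$ if it has none.
> 2. Pull $I_t\in\arg\max_iU_i(t)$ and observe the reward.

With prefix sums, round $t$ takes $\mathcal O(K+t^2)$ operations.

**Regret Analysis.** Let $\mathcal G_t$ be the event that every block completed before round $t$ has average noise at most $\beta_t/\sqrt h$ in absolute value, where $h$ is its size.

**Definition 4.1** (Flat interval). *An interval $[\![s,e]\!]$ is $\varepsilon$-flat for arm $i$ if $(e-s)(\gamma_i(s)-\gamma_i(e))\le\varepsilon$.*

Up to logarithms, a flat interval costs the same as a stationary arm.

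**Lemma 4.1.** *We have $\mathbb P(\mathcal G_t)\ge1-t^{-2}$. If $J\subseteq[\![T]\!]$ is $\varepsilon$-flat for arm $i$, then at most $CL^2n_\varepsilon$ rounds $t\in J$ satisfy $I_t=i$, $\Delta_i(t)\ge\varepsilon$, and $\mathcal G_t$.*

A loss in $[\varepsilon,2\varepsilon)$ can occur only at a $2\varepsilon$-contested round, so it remains to cover these rounds by flat intervals. They might be scattered over many intervals. However, each time the lead grows large and then returns, it consumes curvature, and the arms have a limited supply of it.

**Lemma 4.2.** *Let $W$ be an interval of rounds, let $G:=\Gamma(\min W)$, and let $m_W(x)$ be the number of $x$-contested rounds in $W$. For every arm $i$ and $\varepsilon>0$, the $2\varepsilon$-contested rounds of $W$ can be covered by at most $M+1$ subintervals of $W$ that are $\varepsilon$-flat for $i$, where the integer $M\ge0$ satisfies*
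$$M^2\varepsilon\le G\,m_W(4y\varepsilon)\left(1+\frac{2\min\{K,M\}}{y}\right)\qquad\text{for all }y\ge1.$$
*In particular, $M^2\varepsilon\le G|W|$.*

Three choices of $y$ give the three parts of our main result.

**Theorem 4.3** (Upper Bound for the Rising Concave Setting). *Let $\pi$ be `RC-SUCB`.*

*(i) For every instance $\boldsymbol\nu$,*
$$\max\{R_{\boldsymbol\nu}(\pi,T),\ \mathfrak L_{\boldsymbol\nu}(T)\}\le CK^{3/2}L^4\,\mathfrak C_{\boldsymbol\nu}(T).$$

*(ii) For every margin profile $p$, every $B\ge1$, and every $\boldsymbol\nu\in\mathcal E^\sigma_{\mathrm c}(T,p,B)$,*
$$R_{\boldsymbol\nu}(\pi,T)\le CB^2L^3\,\Psi_p(T).$$

*(iii) For every instance $\boldsymbol\nu$, with $V:=\min\{1,\Upsilon(1,T)\}$,*
$$R_{\boldsymbol\nu}(\pi,T)\le CL^3\left(\sigma^{4/5}K^{2/5}V^{1/5}T^{3/5}+\sigma\sqrt{KT}+K\right).$$

Part (iii) shows that adaptivity costs at most logarithmic factors in the worst case, since its leading term is the lower bound of Migali et al. (2025, Thm. 3.3). Parts (i) and (ii), combined with Section 3, give the following.

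**Corollary 4.4** (Optimality).

*(i) For every instance with means in $[0,1/16]$,*
$$R_{\boldsymbol\nu}(\texttt{RC-SUCB},T)\le CK^{5/2}L^5\,\mathfrak L_{\boldsymbol\nu}(T),$$
*and $\mathfrak L_{\boldsymbol\nu}(T)=\widetilde\Theta(\mathfrak C_{\boldsymbol\nu}(T))$ for fixed $K$.*

*(ii) For fixed $B\ge10^4$, the minimax regret over $\mathcal E^\sigma_{\mathrm c}(T,p,B)$ is $\widetilde\Theta(\Psi_p(T))$. For margin exponent $a$, $\sigma\ge1$, and $u:=K\sigma^2/T\le1$, it is $\widetilde\Theta(T\varepsilon_a^{1+a})$, where*
$$\varepsilon_a:=\min\left\{\big(K^{a/2}u\big)^{\frac2{5+a}},\ u^{\frac{2-a}{5-a-a^2}}\right\}.$$

For $a=1$, this rate is $(\sigma^2K)^{2/3}T^{1/3}$. For $a<1$ and large $T$, it is
$$\big(\sigma^2K^{1+a/2}\big)^{\frac{2+2a}{5+a}}\;T^{\frac{3-a}{5+a}}.$$
The additional factor $K^{a/2}$ is the effect of the masks.

**Transversal Crossings.** Let $\mu_i(t)=f_i(\min\{t/T,1\})$ for fixed rising concave curves $f_i\in C^1[0,1]$ whose pairwise differences have only simple zeros. Each difference is at most $x$ in absolute value on boundedly many intervals of length $\mathcal O(x)$. The instance therefore has margin exponent $1$, with $B$ independent of $T$, and the regret is $\widetilde{\mathcal O}(T^{1/3})$. This covers the exponential curves simulated by Migali et al. (2025) whenever their initial slopes are distinct.

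## 5 Discussion and Conclusions

Up to logarithms and a power of $K$, the local difficulty of a restless rising concave bandit is determined by two curves: the lead $g$ and the largest increment $\Gamma$. Margin conditions produce every exponent between $1/3$ and $3/5$, which answers **Question 1**. One algorithm attains all these rates, which answers **Question 2**.

Local optimality refers to the neighborhoods of Section 2, so the regret on a particular instance can be smaller than $\mathfrak C_{\boldsymbol\nu}$. The dependence on $K$ is tight for margin classes and in the worst case, but we leave it open for $\mathfrak L_{\boldsymbol\nu}$. We have not optimized the logarithmic factors.

## A Related Works

**Rising and Rotting Bandits.** The closest work is Migali et al. (2025). We borrow their idea of hiding independent bumps in a common concave trend, which builds on Auer et al. (2002) and Besbes et al. (2014). They also use concavity to limit how often arms cross and then diverge, a precursor of Lemma 4.2.

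Optimistic linear extrapolation is due to Heidari et al. (2016) and Metelli et al. (2022). With noisy rewards, the latter extrapolate along pull counts, whereas we use the actual pull times. Minimizing an index over windows comes from `RAW-UCB` for rotting bandits (Seznec et al., 2020).

**Smooth Restless Bandits.** Jia et al. (2023) and Suk (2024) obtain the worst-case exponent $3/5$ under second-order Hölder smoothness, which concave curves need not have. Suk (2024) also gives gap-dependent bounds when no significant shift occurs. Krishnamurthy and Gopalan (2021) give an instance-dependent upper bound for two arms with a known drift limit, together with a worst-case lower bound.

**Margins and Local Benchmarks.** Covering the near-optimal region scale by scale follows the zooming analysis of Slivkins (2014). Function-by-function benchmarks under shape constraints appear in Cai et al. (2013).

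With i.i.d. one-dimensional covariates and margin exponent $a$, contextual bandits have regret exponent $(2-a)/3$ for Lipschitz rewards (Rigollet and Zeevi, 2010) and $(3-2a)/5$ for twice-smooth rewards (Hu et al., 2022). Our exponent lies strictly between these for $0<a<1$.

## B Lower Bounds

### B.1 Proof of Lemma 3.1

Draw the coordinates $o_w$ independently: $o_w=0$ with probability $1/2$, and $o_w$ is uniform on $Q$ otherwise. Call a pull with gap at least $\varepsilon$ a *mistake*. Let $k:=|Q|$ and $\theta:=\min\{\ell,kn_\varepsilon\}$. Fix $w$ and condition on the other coordinates. It suffices to show that the expected number of mistakes in $J_w$ is at least $\theta/288$.

Let $\mathbb P_i$ be the law of the history up to the end of $J_w$ when $o_w=i$. Let $z_i$ be the expected number of pulls of $i$ in $J_w$ under $\mathbb P_0$, and let $z:=\sum_{i\in Q}z_i$. Under $\mathbb P_0$ all these pulls are mistakes, so we are done if $z\ge\theta/144$.

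Suppose $z<\theta/144$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le18z_i\varepsilon^2/\sigma^2$. Moreover, the two laws coincide on the event that $i$ is not pulled in $J_w$. Pinsker's and Markov's inequalities thus give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\min\{3(\varepsilon/\sigma)\sqrt{z_i},\ z_i\}.$$
Since $z/k<n_\varepsilon/144$, Jensen's inequality shows that the average of this quantity over $Q$ is at most $1/4$.

Let $F_i\in[0,1]$ be the fraction of $S_w$ in which $i$ is pulled. Then
$$\frac1k\sum_{i\in Q}\mathbb E_i[F_i]\le\frac z{k\ell}+\frac14\le\frac12.$$
Under $\mathbb P_i$, every pull of another arm in $S_w$ is a mistake. The expected number of mistakes is therefore at least $\ell/4\ge\theta/288$. ∎

### B.2 Proof of Theorem 3.2

Assume $H_{\boldsymbol\nu}(\varepsilon)>0$, and let $\tau$ attain the maximum in (2). Intersect the epochs of Lemma D.1 with $[\![\tau]\!]$. Let $W$ be the resulting interval with the most $\varepsilon$-contested rounds, and let $m\ge1$ be their number. Set
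$$e:=\max W,\qquad G:=\Gamma(\min W),\qquad x:=Gm/\varepsilon,\qquad\theta:=\min\{m,\ n_\varepsilon(1+\sqrt x)\}.$$
Since $G\ge\Gamma(\tau)$ and $m(\varepsilon,\tau)\le Cm\ln T$, we have $H_{\boldsymbol\nu}(\varepsilon)\le C\theta\ln T$. It suffices to prove the lower bound $c\,\varepsilon\theta/K$.

We will construct an arm $i$, a trend $b$, and windows, cores, and bumps as in Section 3.1, with these properties:

- **(P1)** On each window, some arm $j\ne i$ has $\Delta_j\le3\varepsilon$.
- **(P2)** On each core $S_w$, we have $\Delta_i\le\varepsilon$ and $\psi_w=6\varepsilon$.
- **(P3)** We have $0\le b\le3/8$. The sum of $b$ and any subset of the bumps is concave, with increments in $[0,6\Gamma(t)]$.

Take $Q=\{i\}$ and $\overline\mu_j:=\mu_j+b+4\varepsilon\mathbf 1[j\ne i]$. Then (P1) and (P2) give the two hypotheses of Lemma 3.1. By (P3), each $\boldsymbol\nu_{\boldsymbol o}$ is rising concave, with increments at most $7\Gamma(t)$ and means in $[0,13/16]$.

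Apart from the common trend, arm $i$ is shifted by an amount in $[0,6\varepsilon]$ and every other arm by $4\varepsilon$. So the gaps change by at most $4\varepsilon$, and $\boldsymbol\nu_{\boldsymbol o}\in\mathcal N_\varepsilon(\boldsymbol\nu)$. It remains to achieve (P1)–(P3) with
$$N\min\{\ell,n_\varepsilon\}\ge c\,\theta/K.\tag{3}$$

**Case 1: $x\le2^{14}K$.** Take $N=1$ and $\ell:=\lceil m/\max\{1,x\}\rceil\le|W|$. Inequality (3) holds because $\ell\ge m/(2^{14}K)$ and $1+\sqrt x\le2^8\sqrt K$.

Choose an $\varepsilon$-contested round of $W$, and let $i$ and $j$ be its best and second-best arms. Let $S_1\subseteq W$ be an interval of $\ell$ rounds containing it. Since $(\ell-1)G\le\varepsilon$, Equation (1) gives $\Delta_i\le\varepsilon$ and $\Delta_j\le2\varepsilon$ on $S_1$.

Let $t_0$ be the last round before $S_1$ with $\Upsilon(t_0,\min S_1)\ge\varepsilon$, and set $t_0=0$ if there is none. On $J_1:=[\![t_0+1,\max S_1]\!]$ we have $\Delta_j\le3\varepsilon$, which is (P1).

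If $t_0=0$, then $b\equiv0$ and $\psi_1\equiv6\varepsilon$ satisfy (P2) and (P3). Otherwise, take
$$b(t):=6\Gamma(t_0)(\min\{t,t_0\}-1),\qquad\psi_1(t):=\begin{cases}0&t\le t_0,\\6\min\{\varepsilon,\Upsilon(t_0,t)\}&t>t_0.\end{cases}$$
Property (P2) follows from the choice of $t_0$. The increments of both $b$ and $b+\psi_1$ equal $6\Gamma(t_0)\le6\Gamma(t)$ for $t<t_0$. From $t_0$ on, they are non-increasing and lie in $[0,6\Gamma(t)]$. Finally, $b\le6t_0\Gamma(t_0)\le3/8$ by (1). This proves (P3).

**Case 2: $x>2^{14}K$.** If $G\le T^{-2}$, then $x\le1$, which is excluded. Hence Lemma D.1 gives $G\le2\Gamma(e)$. Set
$$\ell_0:=\frac m{8\sqrt{Kx}},\qquad\ell:=\lceil\ell_0\rceil,\qquad J(t):=\{s\in\mathbb Z:|s-t|<\ell\}.$$

*Finding the windows.* In the notation of Lemma D.2, let $\kappa:=\rho+(D\mu^*)^+$ on the interior of $W$. Then $\sum\kappa\le3KG$, and $D\Delta_j\le\kappa$ for every arm $j$. Call $t\in W$ *regular* if
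$$J(t)\subseteq W\qquad\text{and}\qquad(\ell-1)\sum_{|s-t|<\ell-1}\kappa(s)\le\varepsilon.$$
Each $s$ appears in at most $2(\ell-1)$ of these sums. By Markov's inequality, the number of irregular rounds is at most
$$2\ell_0+\frac{6KG\ell_0^2}\varepsilon\le\frac m4+\frac{3m}{32}<\frac m2.$$
For a regular round $t$, any arm $j$, and any integer $0\le v<\ell$,
$$\Delta_j(t-v)+\Delta_j(t+v)-2\Delta_j(t)=\sum_{|s-t|<v}(v-|s-t|)\,D\Delta_j(s)\le\varepsilon.$$
Gaps are non-negative, so $\Delta_j\le2\Delta_j(t)+\varepsilon$ throughout $J(t)$.

Some arm $i$ is optimal in at least $m/(2K)$ regular $\varepsilon$-contested rounds. Taking every $2\ell$-th of these gives at least $\lceil m/(4K\ell)\rceil$ rounds that are pairwise at least $2\ell$ apart. Keep $N:=\lceil m/(2^{10}K\ell)\rceil$ of them, $t_1<\dots<t_N$, and define
$$J_w:=J(t_w),\qquad S_w:=\{s\in\mathbb Z:|s-t_w|\le\ell/2\},\qquad\psi_w(s):=\min\Big\{6\varepsilon,\ 12\varepsilon\big(1-\tfrac{|s-t_w|}\ell\big)^+\Big\}.$$
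Then $|S_w|\ge\ell$. The bound on the gaps, applied to the two best arms at $t_w$, gives (P1) and (P2).

*Restoring concavity.* Let $\lambda:=12\varepsilon/\ell$ and
$$b_w(s):=\lambda\big(\min\{s,t_w-\ell\}+\min\{s,t_w+\ell\}\big),\qquad b:=\sum_{w=1}^N\big(b_w-b_w(1)\big).$$
Both $b_w$ and $b_w+\psi_w$ are piecewise affine with successive slopes $2\lambda,\lambda,0$, and both are constant from round $e+1$ on. Furthermore,
$$2N\lambda\le24\left(\frac{m\varepsilon}{2^{10}K\ell_0^2}+\frac\varepsilon{\ell_0}\right)=24\left(\frac G{16}+8G\sqrt{K/x}\right)\le3G\le6\Gamma(e).$$
Together with $b\le6e\Gamma(e)\le3/8$, this proves (P3).

Finally, $N\min\{\ell,n_\varepsilon\}\ge2^{-10}K^{-1}\min\{m,\ n_\varepsilon m/\ell\}$. If $\ell=1$, the last minimum is $m$. Otherwise $\ell\le2\ell_0$, so $m/\ell\ge4\sqrt{Kx}\ge1+\sqrt x$. In both cases (3) holds.

**The bound on $\mathfrak L_{\boldsymbol\nu}$.** For $\varepsilon\in[1/16,1]$, every round is contested, so $\varepsilon H_{\boldsymbol\nu}(\varepsilon)\le H_{\boldsymbol\nu}(1/16)$. Restricting the supremum in (2) to $\varepsilon\le1/16$ therefore loses at most a factor $16$. ∎

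### B.3 Proof of Theorem 3.3

Fix $\varepsilon\in[1/T,1]$ and define
$$N:=N_p(\varepsilon),\qquad y:=\min\{K,N\}\,\varepsilon,\qquad q:=\max\{1,\lfloor\min\{K,N\}/2\rfloor\},\qquad\eta:=\varepsilon/1024,$$
$$P:=2\left\lceil\frac{Tp(y)}{4N}\right\rceil,\qquad\ell:=\frac{Tp(\varepsilon)}{8N},\qquad\kappa:=\frac{64\eta}{P^2}.$$
From $N^2\varepsilon\le p(y)\le1$ we get $N\le\sqrt T$ and $Tp(y)/N\ge TN\varepsilon\ge1$. Since $T\ge16$, it follows that
$$NP\le\min\{T,\ 3Tp(y)\},\qquad\ell\le P/4,\qquad\kappa NP\le\frac1{8T},\qquad y\le3072\,q\eta.\tag{4}$$

**Construction.** On the real interval $[0,NP]$, we describe each mean by its *height* above the trend
$$b(t):=\frac14+\frac t{2T}-\frac{\kappa t^2}2.$$
Write $d=d(t):=\operatorname{dist}(t,P\mathbb Z)$ and $\phi(v):=\kappa v(qP-v)/2$. The windows are $J_w:=[\![(w-1)P+1,wP]\!]$ for $w\in[\![N]\!]$. The core $S_w$ consists of the rounds of $J_w$ with $d\ge(P-\ell)/2$. As $P$ is even, $|S_w|=2\lfloor\ell/2\rfloor+1\ge\ell/2$.

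- Arm $1$ has height $0$.
- If $q\ge2$, there are $q$ masks. Mask $j\in[\![q]\!]$ has height $z(\operatorname{dist}(t,jP+qP\mathbb Z))$, where $z(v):=\phi((P-\ell)/2)-\phi(v)$. If $q=1$, there are no masks.
- The remaining arms, of which there are at least $K/4$, are the challengers. Their base height is $-\eta$. The bump $\psi_w$ equals $\min\{2\eta,\kappa d^2/2\}$ on $[(w-1)P,wP]$ and zero elsewhere.

From round $NP$ to round $T$, arm $1$ grows with slope $1/(4T)$ and the other arms are constant. After $T$, all arms are constant.

**The instances are rising concave.** Since $\phi(v)=\phi(qP-v)$, the mean of mask $j$ is affine between consecutive points of $jP+qP\mathbb Z$, and its slope drops at these points. A bump has second derivative at most $\kappa$ away from its kinks, its slope drops at the kinks, and its slope is zero at both ends of its window. So all means are concave on $[0,NP]$.

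By (4) and $q\le N$, the heights have slopes at most $\kappa qP/2\le1/(16T)$ in absolute value. The slopes of the means on $[0,NP]$ thus lie in $[5/(16T),9/(16T)]$, so the continuation preserves concavity and $\Gamma(1)\le1/T$. The heights are at most $8q^2\eta\le1/128$ in absolute value, so the means lie in $[0,1]$.

**The margin condition holds.** It is trivial for $x>1$, so fix $x\in[1/T,1]$ and any $\boldsymbol o$. We claim that the number of $x$-contested rounds in a window is at most
$$4+\ell\,\mathbf 1[x\ge\eta]+P\min\{1,\ x/(q\eta)\}.\tag{5}$$
This is clear if $x\ge q\eta$, so assume $x<q\eta$. Each value of $d$ occurs at most twice in a window.

Suppose $q=1$, so that $x<\eta$. A contested round requires the raised challenger to be within $x$ of arm $1$, that is, $|32d^2/P^2-1|\le x/\eta$. This confines $d$ to an interval of length at most $Px/(2\eta)$, which proves (5).

Suppose $q\ge2$, and let $\lambda:=16q\eta/P$. The two highest masks have heights $z(d)$ and $z(P-d)$. For $d\in[0,P/2]$,
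$$z'(d)\le-\lambda,\qquad z(d)-z(P-d)=\kappa(q-1)P\,(P/2-d)\ge2\lambda(P/2-d).$$
All arms other than masks have heights in $[-\eta,\eta]$. We distinguish two cases.

- Let $x\ge\eta$. If $d<(P-\ell)/2-2x/\lambda$, then $z(d)>2x\ge x+\eta$ and $z(d)-z(P-d)>x$, so $g>x$. At most $1+\ell+4x/\lambda$ rounds remain.
- Let $x<\eta$. If $d\le P/4$, then $z(d)\ge\lambda P/8\ge4\eta$ and $z(d)-z(P-d)\ge4\eta$, so $g>x$. If $d>P/4$, the bump equals $2\eta$. The highest non-mask arm then has constant height and is at least $\eta$ above the other non-mask arms. A contested round requires $z(d)$ to be within $x$ of this constant or of $z(P-d)$. Each option confines $d$ to an interval of length at most $2x/\lambda$, giving at most $4+8x/\lambda$ rounds.

This proves (5). We now sum its three terms over the $N$ windows, using (4) and the properties of $p$:
$$N\le p(y)/y\le Tp(1/T)\le Tp(x),\qquad N\ell\,\mathbf 1[x\ge\eta]\le128\,Tp(x),$$
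$$NP\min\{1,x/(q\eta)\}\le9216\,Tp(y)\min\{1,x/y\}\le9216\,Tp(x).$$

At round $NP$, at most one arm is above arm $1$. Afterwards, $g$ is therefore the distance between $\mu_1$ and a constant. This adds at most $8Tx+1\le9Tp(x)$ contested rounds. Altogether, $m(x,T)\le10^4\,Tp(x)$.

**Conclusion.** On a core, the masks have height at most $0$ and a raised challenger has height $\eta$. Hence Lemma 3.1 applies with $\eta$ and $\ell/2$ in place of $\varepsilon$ and $\ell$. Some instance of the class has regret at least
$$\frac{N\eta}{288}\min\Big\{\frac\ell2,\frac{Kn_\eta}4\Big\}\ge c\,\varepsilon\min\{Tp(\varepsilon),\ Kn_\varepsilon N_p(\varepsilon)\}.$$
Taking the supremum over $\varepsilon$ completes the proof. ∎

## C Upper Bound for the Rising Concave Setting

### C.1 Proof of Lemma 4.1

**Concentration.** Fix an arm $i$ and a range of $h$ consecutive pull numbers. Let $Y_s$ indicate that round $s$ is one of these pulls of $i$. It is determined before the reward of round $s$ is observed, and $\sum_sY_s\le h$. For every $\lambda\in\mathbb R$, the process
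$$\exp\Big(\sum_{s<t}Y_s\big[\lambda(X_{i,s}-\mu_i(s))-\lambda^2\sigma^2/2\big]\Big)$$
is a supermartingale. Hence $\sum_{s<t}Y_s(X_{i,s}-\mu_i(s))$ is $\sigma\sqrt h$-subgaussian. Its absolute value exceeds $\beta_t\sqrt h$ with probability at most $2/(Kt^4)$. There are at most $Kt^2/2$ choices of arm and range, so $\mathbb P(\mathcal G_t)\ge1-t^{-2}$.

**Optimism.** For an admissible pair of arm $i$, let
$$E:=\frac{1+r}h\sum_{s\in\mathcal B}\mu_i(s)-\frac rh\sum_{s\in\mathcal A}\mu_i(s).$$
On $\mathcal G_t$,
$$E\le U_{\mathcal A,\mathcal B}(t)\le E+2(1+2r)\beta_t/\sqrt h.\tag{6}$$
Since $(1+r)\overline t_{\mathcal B}-r\overline t_{\mathcal A}=t$, replacing $\mu_i$ by an affine function $f$ in $E$ gives $f(t)$.

Let $f$ be the chord of $\mu_i$ through the endpoints of $\mathcal B$, or a supporting line if $h=1$. By concavity, $\mu_i\ge f$ on $\mathcal B$, while $\mu_i\le f$ on $\mathcal A$ and at $t$. Thus $E\ge f(t)\ge\mu_i(t)$. This holds for every arm and every admissible pair, so $U_{I_t}(t)\ge\mu^*(t)$ on $\mathcal G_t$.

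**Counting.** Let $J=[\![s,e]\!]$, where we may assume $s<e$. Now let $f$ be the chord of $\mu_i$ over $J$. For $t\in J$,
$$0\le\mu_i(t)-f(t)\le\frac{(t-s)(e-t)}{e-s}\big(\gamma_i(s)-\gamma_i(e)\big)\le\frac\varepsilon4.$$
Set $h:=\lfloor144\beta_T^2/\varepsilon^2\rfloor+1\le CLn_\varepsilon$. Let $t_1<t_2<\dots$ be the pulls of $i$ in $J$. We may assume there are more than $2h$ of them. Let $\mathcal A:=\{t_1,\dots,t_h\}$ and $d_k:=t_k-\overline t_{\mathcal A}$. For $k>h$, the sequence $d_k$ is increasing and lies in $[1,T]$.

Suppose that $k>2h$, that $d_k\le2d_{k-h}$, and that $\mathcal G_{t_k}$ holds. With $\mathcal B:=\{t_{k-h},\dots,t_{k-1}\}$, the pair $(\mathcal A,\mathcal B)$ is admissible at round $t_k$, and
$$1+r=\frac{d_k}{\overline t_{\mathcal B}-\overline t_{\mathcal A}}\le\frac{d_k}{d_{k-h}}\le2.$$
Thus $E\le f(t_k)+\varepsilon/2$, and (6) gives
$$\mu^*(t_k)\le U_i(t_k)\le\mu_i(t_k)+\varepsilon/2+6\beta_T/\sqrt h<\mu_i(t_k)+\varepsilon.$$
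So every round counted in the lemma has $k\le2h$ or $d_k>2d_{k-h}$. The latter occurs at most $\log_2T$ times in each residue class of $k$ modulo $h$. The count is at most $h(2+\log_2T)\le CL^2n_\varepsilon$. ∎

### C.2 Proof of Lemma 4.2

If $W$ has no $2\varepsilon$-contested round, take $M=0$. Otherwise, let $t_1$ be the first one. Given $t_k$, let $t_{k+1}$ be the first later $2\varepsilon$-contested round of $W$ such that $[\![t_k,t_{k+1}]\!]$ is not $\varepsilon$-flat for $i$. The process stops at some $t_{M+1}$ and yields a cover by $M+1$ flat intervals. We may assume $M\ge1$.

Fix $y\ge1$. For $k\le M$, let $l_k\ge1$ be the length of the longest initial run of $4y\varepsilon$-contested rounds in $[\![t_k,t_{k+1}-1]\!]$. Then $\sum_kl_k\le m_W(4y\varepsilon)$. We split the indices into two types.

*The run fills the interval.* Here $l_k=t_{k+1}-t_k$, and non-flatness gives $\varepsilon/l_k\le\gamma_i(t_k)-\gamma_i(t_{k+1})$. The terms $\varepsilon/l_k$ of this type sum to at most $G$.

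*The run ends early.* Here $g(t_k+l_k)>4y\varepsilon$, whereas $g(t_k)$ and $g(t_{k+1})$ are at most $2\varepsilon$. So between $t_k$ and $t_{k+1}$, the lead has an increment of at least $2y\varepsilon/l_k$ and, later, a negative increment. In the notation of Lemma D.2, and using (1),
$$\frac{2y\varepsilon}{l_k}\le\min\Big\{G,\ \sum_{t_k<t<t_{k+1}}(Dg(t))^-\Big\}.$$
By Lemma D.2, the terms $\varepsilon/l_k$ of this type sum to at most $\min\{MG,4KG\}/(2y)$.

The Cauchy–Schwarz inequality now gives
$$M^2\varepsilon\le\Big(\sum_kl_k\Big)\Big(\sum_k\frac\varepsilon{l_k}\Big)\le m_W(4y\varepsilon)\,G\Big(1+\frac{2\min\{K,M\}}y\Big).$$
The cover does not depend on $y$. Letting $y\to\infty$ proves the last claim. ∎

### C.3 Proof of Theorem 4.3

Let $Z(\varepsilon)$ be the set of rounds $t\le T$ at which $\mathcal G_t$ holds and $\varepsilon\le\Delta_{I_t}(t)<2\varepsilon$. Since $\sum_tt^{-2}\le2$, every $\varepsilon_0\in[1/T,1]$ satisfies
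$$R^{\varepsilon_0}_{\boldsymbol\nu}(\pi,T)\le2+\sum_\varepsilon2\varepsilon\,\mathbb E|Z(\varepsilon)|,\qquad R_{\boldsymbol\nu}(\pi,T)\le T\varepsilon_0+R^{\varepsilon_0}_{\boldsymbol\nu}(\pi,T).\tag{7}$$
The sum runs over the at most $CL$ values $\varepsilon=2^j\varepsilon_0\le1$ with $j\ge0$.

All rounds of $Z(\varepsilon)$ are $2\varepsilon$-contested. For an interval $W\subseteq[\![T]\!]$, let $M$ be the largest of the $K$ integers provided by Lemma 4.2. Lemma 4.1 gives, on every trajectory,
$$|Z(\varepsilon)\cap W|\le\min\{m_W(2\varepsilon),\ CKL^2n_\varepsilon(M+1)\}.\tag{8}$$

**Part (i).** Let $\varepsilon\ge1/T$, and let $W$ be an epoch of Lemma D.1 with last round $e$. If $G\le T^{-2}$, then $M^2\le G|W|/\varepsilon\le1$. Otherwise $G\le2\Gamma(e)$, and Lemma 4.2 with $y=1$ gives
$$M^2\le6K\,\Gamma(e)\,m(4\varepsilon,e)/\varepsilon.$$
We substitute this into (8), use $n_\varepsilon\le16n_{4\varepsilon}$, take $\tau=e$ in (2), and sum over the epochs. This yields
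$$|Z(\varepsilon)|\le CK^{3/2}L^3H_{\boldsymbol\nu}(4\varepsilon).\tag{9}$$

The function $H_{\boldsymbol\nu}$ is non-increasing on $[1,\infty)$, so $\varepsilon H_{\boldsymbol\nu}(v\varepsilon)\le\mathfrak C_{\boldsymbol\nu}(T)$ for all $v\ge1$ and $\varepsilon\in[1/T,1]$. Also, $\mathfrak C_{\boldsymbol\nu}(T)\ge H_{\boldsymbol\nu}(1)\ge1$. Equation (7) with $\varepsilon_0=1/T$ proves the regret bound.

For the bound on $\mathfrak L_{\boldsymbol\nu}$, let $\varepsilon_0\in[1/T,1]$, $\boldsymbol\nu'\in\mathcal N_{\varepsilon_0}(\boldsymbol\nu)$, and $\varepsilon\ge\varepsilon_0$. The lead is the second smallest gap, so $g'\ge g-4\varepsilon$ and $m'(4\varepsilon,\tau)\le m(8\varepsilon,\tau)$. Since $\Gamma'\le7\Gamma$, we obtain $H_{\boldsymbol\nu'}(4\varepsilon)\le15H_{\boldsymbol\nu}(8\varepsilon)$. Applying (7) and (9) to $\boldsymbol\nu'$ gives
$$R^{\varepsilon_0}_{\boldsymbol\nu'}(\pi,T)\le CK^{3/2}L^4\,\mathfrak C_{\boldsymbol\nu}(T).$$

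**Part (ii).** Take $W=[\![T]\!]$, $\varepsilon\in[1/T,1]$, and $A:=24B^2$. We claim that $M\le2AN_p(\varepsilon)$. This is clear if $M<A$. Otherwise, let $N:=\lfloor M/A\rfloor\ge1$, so that $AN\le M\le2AN$. Lemma 4.2 with $y=\min\{K,M\}$ gives
$$A^2N^2\varepsilon\le M^2\varepsilon\le12B^2p(\min\{K,M\}\varepsilon)\le A^2p(\min\{K,N\}\varepsilon).$$
Hence $N\le N_p(\varepsilon)$, which proves the claim.

Since $m(2\varepsilon,T)\le2BTp(\varepsilon)$, Equation (8) yields $\varepsilon|Z(\varepsilon)|\le CB^2L^2\Psi_p(T)$. We conclude by (7) with $\varepsilon_0=1/T$, noting that $\Psi_p(T)\ge1$.

**Part (iii).** By (1), $e\Gamma(e)\le V$ for $e<T$, and $T\Gamma(T)\le2(T-1)\Gamma(T-1)\le2V$. On each epoch, therefore, either $M\le1$ or $M^2\varepsilon\le G|W|\le4V$. Summing (8) over the epochs gives
$$|Z(\varepsilon)|\le CKL^3n_\varepsilon\big(1+\sqrt{V/\varepsilon}\big).$$
Summing the geometric series in (7), we get
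$$R_{\boldsymbol\nu}(\pi,T)\le T\varepsilon_0+CKL^3\big(1+\sigma^2\varepsilon_0^{-1}+\sigma^2V^{1/2}\varepsilon_0^{-3/2}\big).$$
Let $u:=K\sigma^2/T$ and $\varepsilon_0:=\max\{1/T,\ u^{1/2},\ u^{2/5}V^{1/5}\}$. If $\varepsilon_0\le1$, the right-hand side is at most $CL^3(K+T\varepsilon_0)$, as required. If $\varepsilon_0>1$, the trivial bound $T\le T\varepsilon_0$ suffices. ∎

### C.4 Proof of Corollary 4.4

Everything except the explicit rate follows directly from Theorems 3.2, 3.3, and 4.3. For $p(x)=\min\{1,x^a\}$, the condition defining $N_p(\varepsilon)$ is $N^2\varepsilon\le\min\{1,(K\varepsilon)^a,(N\varepsilon)^a\}$. It is equivalent to
$$N\le\widetilde N(\varepsilon):=\min\Big\{K^{a/2}\varepsilon^{-\frac{1-a}2},\ \varepsilon^{-\frac{1-a}{2-a}}\Big\},$$
because $1\le\widetilde N(\varepsilon)\le\varepsilon^{-1/2}$. Thus $\widetilde N/2\le N_p\le\widetilde N$.

For $\sigma\ge1$, it follows that $\Psi_p(T)$ is within a factor $2$ of
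$$T\sup_{1/T\le\varepsilon\le1}\min\big\{\varepsilon^{1+a},\ u\widetilde N(\varepsilon)/\varepsilon\big\}.$$
The first argument increases in $\varepsilon$ and the second decreases. They are equal at $\varepsilon_a\in[u,1]\subseteq[1/T,1]$. ∎

## D Technical Lemmas

**Lemma D.1** (Epochs). *The set $[\![T]\!]$ can be partitioned into at most $C\ln T$ intervals, called epochs, such that $\Gamma(s)\le\max\{2\Gamma(e),T^{-2}\}$ whenever $s$ and $e$ belong to the same epoch.*

*Proof.* Let $k:=\lceil2\log_2T\rceil$. Take the non-empty sets among $\{t\le T:2^{-j-1}<\Gamma(t)\le2^{-j}\}$, for $0\le j<k$, and $\{t\le T:\Gamma(t)\le2^{-k}\}$. They are intervals because $\Gamma$ is monotone. ∎

**Lemma D.2** (Curvature budget). *Write $Df(t):=f(t+1)-2f(t)+f(t-1)$, $x^\pm:=\max\{\pm x,0\}$, and $\rho:=-\sum_iD\mu_i\ge0$. Let $W=[\![s,e]\!]$ and $G:=\Gamma(s)$. With all sums taken over $s<t<e$,*
$$\sum\rho(t)\le KG,\qquad\sum(D\mu^*(t))^+\le(K+1)G,\qquad\sum(Dg(t))^-\le4KG.$$

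*Proof.* The first sum telescopes for each arm.

For $j\in\{1,2\}$, let $F_j(t)$ be the sum of the $j$ largest means. Evaluating at $t\pm1$ the $j$ arms that attain $F_j(t)$ shows that $DF_j(t)\ge-\rho(t)$. Hence $\sum(DF_j)^-\le KG$.

The increments of $F_j$ on $W$ lie in $[0,jG]$, so $\sum DF_j\le jG$. It follows that $\sum(DF_j)^+\le(K+j)G$, and the case $j=1$ is the second claim.

Finally, $g=2F_1-F_2$, so $\sum(Dg)^-\le2KG+(K+2)G\le4KG$. ∎
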